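# The Computational Price of Optimal Source Weights in Multi-Source Transfer Learning: An Exact Ratio and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-source transfer learning seeks the weighting of $K$ source losses whose minimizer does best on a target task with only $N_0$ samples. This problem is convex when the losses are quadratic with a common Hessian, and nonconvex in general. We determine how close an efficient algorithm can come to the risk $\mathrm{OPT}$ of the best weights. Let $\kappa$ bound the condition numbers of the source losses, let $\kappa_0$ bound that of a quadratic target risk, and put
$$\tau=\sqrt{\kappa_0}\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho=\Big(\frac{1+\tau^2}{1-\tau^2}\Big)^2 .$$
We prove two main results. 1) If $\tau<1$, dynamic weighting by gradient alignment attains risk $(\rho+\varepsilon)\mathrm{OPT}+O(K/N_0)$ in every dimension. In the few-shot regime, any smaller ratio than $\rho$ requires $e^{\Omega(K)}$ gradient evaluations or training runs. 2) If $\tau>1$, exponentially many are needed merely to improve on the initialization, even when some weighting recovers the target exactly. Exhaustive search attains ratio one, so the obstruction is computational. For $\kappa=\kappa_0$ the transition occurs at $3+2\sqrt2$. For least-squares sources we give a polynomial-time approximation scheme at fixed $\kappa$, and show that a ratio nearly linear in $\kappa$ is unavoidable for growing $\kappa$ under a standard cryptographic assumption.

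## I. Introduction

A common remedy for scarce target data is to train on a weighted combination of related sources. Zhang et al. [1] derive the weights that minimize an asymptotic Kullback–Leibler (K-L) risk. They assume that every source parameter is within $O(N_0^{-1/2})$ of the target parameter. All tasks then share one Fisher information matrix to first order, the trained parameter is an average of the task parameters, and the optimal weights solve a convex quadratic program.

When the sources differ in curvature, the trained parameter depends nonlinearly on the weights and this convexity is lost. One can search over all weights, at a cost exponential in $K$. In practice the weights are instead updated during training, often to align the source gradient with the target gradient [12]–[15]. This raises a basic question: **can an efficient algorithm with few target samples compete with the best source weights?**

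This paper answers the question for smooth, strongly convex losses. Table I summarizes the answer.

**Table I. Best attainable ratio to the risk of the optimal weights.**

| Sources | Computation | Ratio | Result |
|---|---|---|---|
| Convex | unlimited | $1$ | Prop. 3 |
| Convex, $\tau<1$ | subexponential in $K$ | exactly $\rho$ | Thms. 1, 2 |
| Convex, $\tau\ge1$ | subexponential in $K$ | none finite | Thm. 2 |
| Convex, explicit, $\kappa_0=1$ | polynomial time | exactly $(\kappa+1)^2/(4\kappa)$ † | Thms. 1, 5 |
| Least squares, fixed $\kappa,\kappa_0$ | polynomial time | $1+\varepsilon$ | Thm. 6(a) |
| Least squares, growing $\kappa$, $\kappa_0=1$ | polynomial time | $\kappa^{1-o(1)}$ † | Thms. 1, 6(b) |

† The lower bound uses a cryptographic assumption.

The contributions are the following.

- **A global guarantee for dynamic weighting.** Gradient alignment competes with the globally best static weights, using a number of target samples that does not depend on the dimension.
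- **A matching lower bound for all algorithms.** Its ratio is optimal, including the constant. Where its guarantee ends, every efficient algorithm fails. The bound is unconditional in the query model and allows arbitrary outputs.
- **The least-squares case.** Quadratic sources escape the barrier at every fixed condition number, but the barrier returns as the condition number grows.

Section II reviews earlier work and Section III sets up the problem. Section IV states the results, and Section V gives the algorithms. All proofs are in the Appendix.

## II. Related Work

### A. Multi-Source Transfer Learning

Optimal weights under local approximations are derived in [1], [2]. For mean estimation, Blanchard et al. [3] learn near-optimal weights from data. Chakraborty and Maity [4] and Hanneke and Xu [5] study the statistical cost of not knowing which sources are relevant. In our hard instances the statistical cost vanishes, and only the computational cost remains.

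### B. Task Weighting

Mansour et al. [6] cover the simplex of weights and also propose faster boosting and min–max variants. Faw et al. [7] explore the simplex by tree search. Thudi et al. [8] observe that the problem becomes convex for model classes that contain the Bayes predictors. Methods for bilevel problems and for optimization over Pareto sets guarantee stationarity when the outer problem is nonconvex [9]–[11].

Choosing weights to match a target gradient is an established idea [12]–[15], and [15] presents it as a heuristic for the problem studied here. We claim no novelty for that update rule. To our knowledge, neither its global approximation ratio nor a matching lower bound was known.

### C. Lower Bounds and Proof Techniques

A condition-number barrier for a different problem, sparse least squares, is proved in [16]. We borrow several ideas:

- Extending prescribed gradients to a smooth convex function follows [17].
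- Convex losses built from a maximum over efficiently decodable codewords appear in [18].
- Hiding a regression signal in an unknown design covariance is in the spirit of [19].
- Cryptographic gaps in sample complexity go back to [20].
- The chain in Theorem 6(b) is a real form of the Feynman–Kitaev clock [21].
- Theorem 6(a) combines low degree with bounded coefficients, as in attribute-efficient learning [22].

## III. Preliminaries

### A. K-L Divergence-Based Measure

The target task supplies $N_0$ i.i.d. samples and a loss $\ell(\theta;X)$ with $\theta\in\mathbb R^d$. Let $\theta_0$ minimize the expected loss, and set
$$R(\theta)=\mathbb E[\ell(\theta;X)-\ell(\theta_0;X)].$$
For a well-specified negative log-likelihood, $R(\theta)=D(P_{\theta_0}\|P_\theta)$, which is the measure used in [1]. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We assume:

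- **(A1)** $R$ is $1$-strongly convex, $\nabla R$ is $\kappa_0$-Lipschitz, and $R(0)\le1$.
- **(A2)** $\mathbb E\nabla\ell(\theta;X)=\nabla R(\theta)$, and $\|\langle v,\nabla\ell(\theta;X)-\nabla R(\theta)\rangle\|_{\psi_1}\le\sigma\sqrt{1+R(\theta)}$ for all unit $v$.

The main example is a **Gaussian regression target**:
$$z\sim\mathcal N(0,H),\qquad y=\langle z,\theta_0\rangle+\mathcal N(0,1),\qquad \ell=\tfrac12(y-\langle z,\theta\rangle)^2 .$$
The Fisher information $H$ is unknown and satisfies $I\preceq H\preceq\kappa_0I$. Then $R(\theta)=\frac12\|\theta-\theta_0\|_H^2$, where $\|x\|_H^2=x^\top Hx$. Assumption (A2) holds with $\sigma=O(\sqrt{\kappa_0})$, because $\langle v,\nabla\ell\rangle$ is a product of two centered Gaussians with variances at most $\kappa_0$ and $1+2R(\theta)$.

### B. Condition Numbers and Angles

Define $\phi,\phi_0\in[0,\pi/2)$ by
$$\cos\phi=\frac{2\sqrt\kappa}{\kappa+1},\qquad \cos\phi_0=\frac{2\sqrt{\kappa_0}}{\kappa_0+1}.$$
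Then $\tau=\sqrt{\kappa_0}\tan(\phi/2)$. Since $\tan(\pi/4-\phi_0/2)=\kappa_0^{-1/2}$, we have $\tau<1$ if and only if $\phi+\phi_0<\pi/2$. We set $\rho=\infty$ when $\tau\ge1$.

Let $F$ be $1$-strongly convex with $\kappa$-Lipschitz gradient and minimizer $x^*$. For $u=x-x^*$ and $g=\nabla F(x)$, Theorem 2.1.12 of [23] gives
$$\langle g,u\rangle\ge\frac{\kappa|u|^2+|g|^2}{\kappa+1}\ge|u||g|\cos\phi. \tag{1}$$

### C. Problem Formulation

There are $K\ge2$ source losses $L_1,\dots,L_K:\mathbb R^d\to\mathbb R$, each $1$-strongly convex with $\kappa$-Lipschitz gradient. They may be regularized empirical losses. They are independent of the target sample, and we condition on them. No source is assumed close to the target. For $w$ in the probability simplex, put
$$L_w=\sum_iw_iL_i,\qquad \theta(w)=\arg\min_\theta L_w(\theta),\qquad \mathrm{OPT}=\min_wR(\theta(w)).$$

A **query** returns either the values and gradients of all source losses at a chosen point, or the fully trained parameter $\theta(w)$ for a chosen $w$. An algorithm may be randomized and adaptive, may process the target sample in any way, and may output any $\hat\theta\in\mathbb R^d$.

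Throughout, $\varepsilon\in(0,1)$. The constants $C$ and $c$ depend only on $\kappa,\kappa_0,\sigma,\varepsilon$.

## IV. Theoretical Characterization of the Attainable Risk

### A. General Convex Sources

**Theorem 1** (proved in Appendix A). *Let $\tau<1$. Algorithm 1 makes at most $C\log(2N_0)$ gradient queries. If $R$ is quadratic, its output satisfies*
$$\mathbb E R(\hat\theta)\le(\rho+\varepsilon)\,\mathrm{OPT}+C(1+\mathrm{OPT})\frac K{N_0}. \tag{2}$$
*For a general target satisfying (A1) and (A2), the same bound holds with $\rho$ replaced by $\kappa_0/\cos^2(\phi+\phi_0)$.*

The next theorem is the main result. It shows that neither the constant $\rho$ nor the condition $\tau<1$ can be improved.

**Theorem 2** (proved in Appendix B). *For all $\kappa>1$, $\kappa_0\ge1$ and $\varepsilon$, there is $c>0$ with the following property. Let $K\ge1/c$, $d\ge2K$ and $N_0\le c\sqrt d$. For every algorithm making at most $e^{cK}$ queries, there are sources and a Gaussian regression target with $R(0)=1$ such that*
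$$\mathrm{OPT}\le\frac1\rho+\varepsilon\qquad\text{and}\qquad\mathbb ER(\hat\theta)\ge1-\varepsilon.$$
*If $\tau>1$, one can take $\mathrm{OPT}=0$. If $\kappa_0=1$, the sample condition relaxes to $N_0\le cd$.*

The good weights in these instances are uniform on a subset of the sources. The bound therefore applies to source selection as well as to source weighting.

**Proposition 3** (proved in Appendix A). *For all $\kappa$ and $\kappa_0$, an algorithm making at most $1+(9\kappa N_0)^K$ queries attains*
$$\mathbb ER(\hat\theta)\le\mathrm{OPT}+\frac{CK\log(2N_0)}{N_0}.$$

Call a ratio $\varrho<\infty$ *efficiently attainable* if, for some $a>0$, an algorithm making $e^{o(K)}\mathrm{poly}(d,N_0)$ queries guarantees
$$\mathbb ER(\hat\theta)\le\varrho\,\mathrm{OPT}+(1+\mathrm{OPT})\,\mathrm{poly}(K)\,N_0^{-a}$$
for all sources and all Gaussian regression targets. In Theorem 2, take $d$ to be a large fixed power of $K$ and $N_0=\lfloor c\sqrt d\rfloor$. The remainder then vanishes as $K\to\infty$, which gives the following.

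**Corollary 4.** *For $\kappa>1$, the infimum of the efficiently attainable ratios is $\rho$. In particular, when $\kappa=\kappa_0$, some finite ratio is efficiently attainable if and only if $\kappa<3+2\sqrt2$.*

For $\kappa_0=1$, $\rho$ is the Kantorovich constant $(\kappa+1)^2/(4\kappa)$. In this case the lower bound holds even for an algorithm that knows the source losses completely.

**Theorem 5** (proved in Appendix C). *Assume that one-way functions exist. Fix a rational $\kappa>1$, an integer $b\ge1$ and $\varepsilon$, and let $\kappa_0=1$. For infinitely many $K$, with $d=2K^b$, there are source losses and a distribution over Gaussian regression targets with the following properties.*

1. *A single public polynomial-time program answers all queries to any requested number of bits.*
2. *Every target has $R(0)=1$ and $\mathrm{OPT}\le4\kappa/(\kappa+1)^2+\varepsilon$.*
3. *Every polynomial-time algorithm using $N_0\le cd$ samples has average risk at least $1-\varepsilon$ once $K$ is large.*

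### B. Least-Squares Sources

**Theorem 6** (proved in Appendix D). *Suppose the source losses are quadratic.*

*(a) For all $\kappa$ and $\kappa_0$, Algorithm 2 satisfies (2) with $\rho$ replaced by $1$. Its running time is $K^{O(\sqrt\kappa\log(2\kappa_0/\varepsilon))}\,\mathrm{poly}(d,N_0)$.*

*(b) Assume that pseudorandom functions exist in $\mathrm{NC}^1$. Fix $\delta\in(0,1)$ and $b\ge1$. There is a sequence of ridge-regression sources and random Gaussian regression targets with*
$$\kappa_0=1,\quad K,\kappa\to\infty,\quad (K\kappa)^b\le d\le\mathrm{poly}(K),\quad R(0)=1,\quad \mathrm{OPT}\le\kappa^{-1+\delta}.$$
*On this sequence, every polynomial-time algorithm given all the source data and $N_0\le d^{1-\delta}$ target samples has average risk at least $1-o(1)$.*

The assumption in (b) follows from the decisional Diffie–Hellman assumption or from the hardness of factoring [24].

**Remark 7 (Connection to Prior Work).** After whitening, the local quadratic model of [1] has $\kappa=\kappa_0=1$, so $\rho=1$. This agrees with the convexity found there. The estimator of [1] also uses target samples and variable transfer quantities. Both can be included in our benchmark by listing a reserved part of the target sample, and subsamples of the sources, as additional sources. These need not be well conditioned, because the proof of Theorem 1 uses only inequality (1) for the one mixture being compared against.

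**Remark 8 (Knowing the Fisher Information).** If $H$ is known, whitening replaces $(\kappa,\kappa_0)$ by $(\kappa\kappa_0,1)$, and Theorem 1 always gives a finite ratio. For Gaussian regression, $H$ is determined by the distribution of the unlabeled inputs. When $\tau>1$, knowing that distribution therefore reduces the number of queries from exponential to logarithmic.

## V. Practical Algorithms

The batch sizes $n_t$ below grow geometrically and are specified in Lemma 9.

**Algorithm 1 (Gradient alignment).** Set $\theta^{(0)}=0$. For $t=0,1,\dots$, while at least $n_t$ target samples are unused:

1. Let $\hat f$ be the average of $\nabla\ell(\theta^{(t)};X)$ over $n_t$ unused samples.
2. Choose weights $w^{(t)}\in\arg\min_{w\ge0}\big|\sum_iw_i\nabla L_i(\theta^{(t)})-\hat f\big|$, and put $v=\sum_iw_i^{(t)}\nabla L_i(\theta^{(t)})$.
3. Set $\theta^{(t+1)}=\theta^{(t)}-v/\kappa_0$.

Output the last iterate.

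Step 2 is a nonnegative least-squares problem in $K$ variables. It projects $\hat f$ onto the cone generated by the source gradients. We call *cone descent* the generalization in which Step 2 projects $\hat f$ onto each of several closed convex cones and lets $v$ be the longest projection. The cones may depend on $\theta^{(t)}$ and on the sources.

**Algorithm 2 (Least-squares sources).** Let $A_i=\nabla^2L_i$ and $k=\lceil\sqrt\kappa\log(16\kappa_0/\varepsilon)\rceil$. Run cone descent with the subspaces
$$A_{i_1}\cdots A_{i_l}\,\mathrm{span}\{\nabla L_1(\theta^{(t)}),\dots,\nabla L_K(\theta^{(t)})\},\qquad 0\le l<k,\quad i_1,\dots,i_l\in[K].$$

## VI. Conclusion

For smooth, strongly convex sources and Gaussian regression targets, gradient alignment attains the best ratio available to any efficient algorithm. That ratio is finite exactly when $\tau<1$, and the same threshold holds for general targets.

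These are worst-case results, and we report no experiments. Three questions remain open: the exact constant for nonquadratic target risks, the range $\sqrt d\ll N_0\ll d$ when $\kappa_0>1$, and a version of Theorem 5 that attains $\rho$ for $\kappa_0>1$.

## Appendix A. Proofs of Theorem 1 and Proposition 3

Suppose cone descent uses at most $M$ cones at each point, each spanning at most $q\ge1$ dimensions. Put $D=q+\log M$. Let $\Lambda(\theta)$ be the largest length of a projection of $\nabla R(\theta)$ onto one of the cones used at $\theta$.

**Lemma 9.** *Suppose that, for some $\mu\in(0,1]$ and $A\ge0$,*
$$\Lambda(\theta)^2\ge\mu\,(R(\theta)-A)\quad\text{for all }\theta. \tag{3}$$
*Let $\gamma=\mu/(16\kappa_0)$. There is $B=B(\sigma)\ge1$ such that the batch sizes $n_t=\lceil(BD/\gamma)(1-\gamma/2)^{-t}\rceil$ give*
$$\mathbb ER(\hat\theta)\le A+\frac{8B(1+A)D}{\gamma^2N_0}$$
*after $O(\gamma^{-1}\log(2N_0))$ rounds. The algorithm does not need to know $A$.*

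*Proof.* Condition on the current iterate $\theta$, and let $f=\nabla R(\theta)$. Let $\zeta$ be the largest length of a projection of $\hat f-f$ onto the span of a cone.

Projection onto a cone is nonexpansive and factors through projection onto its span, so $|v|\ge\Lambda-\zeta$. Also $\langle\hat f,v\rangle=|v|^2$, so $\langle f,v\rangle\ge|v|^2-\zeta|v|$. Smoothness gives
$$\kappa_0\big[R(\theta)-R(\theta-v/\kappa_0)\big]\ge\tfrac12|v|^2-\zeta|v|\ge\tfrac14|v|^2-\zeta^2\ge\tfrac18\Lambda^2-\tfrac54\zeta^2 .$$

Take a $\frac12$-net of the unit sphere of each span, with at most $5^qM$ points in total. Then $\zeta$ is at most twice the largest inner product of $\hat f-f$ with a net point. By (A2), Bernstein's inequality and a union bound,
$$\tfrac54\,\mathbb E\zeta^2\le BD\,(1+R(\theta))/n_t\qquad\text{whenever }n_t\ge D.$$

Write $r_t=\mathbb ER(\theta^{(t)})$ and $b_t=BD/n_t\le\gamma(1-\gamma/2)^t$. Using (3),
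$$r_{t+1}-A\le(1-2\gamma+b_t)(r_t-A)+b_t(1+A).$$
The factor $1-2\gamma+b_t$ lies in $[0,1-\gamma]$, and $r_0\le1$. By induction, $r_t-A\le2(1+A)(1-\gamma/2)^t$.

If the algorithm stops after $T$ rounds, then
$$N_0<\sum_{t\le T}n_t\le4BD\gamma^{-2}(1-\gamma/2)^{-T},$$
which gives the risk bound. The bound on $T$ follows from $n_{T-1}\le N_0$. ∎

**Proof of Theorem 1.** Here $M=1$ and $q=K$. Let $\rho'$ be the claimed ratio, including $\varepsilon$. We verify (3) with $A=\rho'\,\mathrm{OPT}$, and may assume $R(\theta)>A$.

Let $w$ be optimal, and put
$$e=\theta-\theta_0,\qquad u=\theta-\theta(w),\qquad f=\nabla R(\theta),\qquad g=\nabla L_w(\theta).$$
All four vectors are nonzero. Since $g$ lies in the cone, $\Lambda\ge\langle f,g\rangle/|g|$. By (1), the angle between $u$ and $g$ is at most $\phi$.

*Quadratic $R$, with Hessian $H$.* We first bound the $H$-angle between $u$ and $g$, which is a form of Wielandt's inequality. Let $\bar u=u/|u|$ and $\bar g=g/|g|$. Then $|\bar u-\bar g|\le\tan(\phi/2)\,|\bar u+\bar g|$, so $\|\bar u-\bar g\|_H\le\tau\|\bar u+\bar g\|_H$. Therefore
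$$\frac{\langle\bar u,\bar g\rangle_H}{\|\bar u\|_H\|\bar g\|_H}\ge\frac{\|\bar u+\bar g\|_H^2-\|\bar u-\bar g\|_H^2}{\|\bar u+\bar g\|_H^2+\|\bar u-\bar g\|_H^2}\ge\frac{1-\tau^2}{1+\tau^2}=\rho^{-1/2}.$$
So this angle is at most $\psi=\arccos\rho^{-1/2}$.

Next, $R(\theta)>A$ means $\|e-u\|_H^2<\|e\|_H^2/\rho'$. The $H$-angle between $e$ and $u$ is thus at most $\chi=\arcsin(\rho'^{-1/2})$. Since $\rho'>\rho$, we have $\chi+\psi<\pi/2$. The triangle inequality for angles gives
$$\langle f,g\rangle=\langle e,g\rangle_H\ge\cos(\chi+\psi)\,\|e\|_H\|g\|_H\ge\cos(\chi+\psi)\sqrt{2R(\theta)}\,|g|.$$
Hence (3) holds with $\mu=\cos^2(\chi+\psi)$.

*General $R$.* By (A1),
$$|e-u|^2\le2\,\mathrm{OPT}<2R(\theta)/\rho'\le\kappa_0|e|^2/\rho'.$$
The angle between $e$ and $u$ is thus at most $\chi=\arcsin\sqrt{\kappa_0/\rho'}<\pi/2-\phi-\phi_0$. By (1) applied to $R$, the angle between $f$ and $e$ is at most $\phi_0$. Since $|f|^2\ge2R(\theta)$, (3) holds with $\mu=\cos^2(\phi_0+\chi+\phi)$. ∎

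**Proof of Proposition 3.** Give $\mathbb R^K$ the norm $\|w\|_*=\|w\|_1+|\sum_iw_i\nabla L_i(0)|$. The weight vectors with $|\nabla L_w(0)|\le3\kappa$ lie in a ball of radius $1+3\kappa$. They therefore contain a $1/N_0$-net of size at most $(9\kappa N_0)^K$. Let $\mathcal T$ consist of $0$ and the points $\theta(w)$ for $w$ in this net, and put $A=\min_{\mathcal T}R\le1$.

We claim that $A\le\mathrm{OPT}+C/N_0$. This is clear if $\mathrm{OPT}>1$. Otherwise an optimal $w^*$ has $|\theta(w^*)|\le2\sqrt2$, so $|\nabla L_{w^*}(0)|\le3\kappa$. Its nearest net point $w$ satisfies
$$|\theta(w)-\theta(w^*)|\le\Big|\sum_i(w_i-w_i^*)\nabla L_i(\theta(w^*))\Big|\le3\kappa\|w-w^*\|_*\le3\kappa/N_0,$$
and the claim follows from smoothness of $R$.

Run cone descent with the lines spanned by $u=\theta-x$ for $x\in\mathcal T$. Strong convexity gives
$$R(\theta)-R(x)\le\Lambda|u|-\tfrac12|u|^2\le\tfrac12\Lambda^2.$$
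Lemma 9 applies with $\mu=1$ and $D=1+\log|\mathcal T|$. ∎

## Appendix B. Proof of Theorem 2

We store exponentially many independent random vectors in one smooth convex function. Training with the $j$-th weighting retrieves the $j$-th vector, while any one query reveals only boundedly many of them. The target is built from a random index, which its samples conceal.

Fix a rational $\eta\in(0,1]$ and a power of two $r\ge2$, both chosen in Step 3. Put $\alpha=\eta/(2+\kappa)$ and $\beta=\alpha^2/2$. Write vectors as $x=(x',x'')\in\mathbb R^K\times\mathbb R^{d-K}$.

### Step 1: A code and a random table

Let $Q=\lceil2/\beta\rceil$ and $n=\lfloor K/Q\rfloor$. Form a unit vector in $\mathbb R^K$ by placing $n^{-1/2}$ at one uniformly random position in each of $n$ disjoint blocks of length $Q$. By Hoeffding's inequality, two independent such vectors have inner product above $\beta$ with probability at most $e^{-\beta^2n/2}$. We can therefore fix $M=\lfloor e^{\beta^2n/4}\rfloor$ such vectors $p_1,\dots,p_M$ with
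$$0\le\langle p_j,p_l\rangle\le\beta\qquad(j\ne l).$$

Let $m=\lfloor(d-K)/r\rfloor$. Draw independent $G_1,\dots,G_M\in\mathbb R^{d-K}$, each with the entry $m^{-1/2}$ at one uniformly random position in each of $m$ blocks of length $r$, and zeros elsewhere. Put
$$\bar G=\mathbb EG_j,\qquad g_j=\frac{G_j-\bar G}{\sqrt{1-1/r}}.$$
Both $G_j$ and $g_j$ are unit vectors.

**Lemma 10.** *Let $g$ be distributed as $g_j$, and let $\hat v$ be any random vector with $|\hat v|\le1$. With $I(\cdot\,;\cdot)$ denoting mutual information,*
$$\mathbb E\langle\hat v,g\rangle^2\le\frac{4I(g;\hat v)+2}{m}.$$

*Proof.* For fixed $v$, $\langle v,g\rangle$ is a sum of independent centered terms, one per block. The term for block $a$ ranges over an interval of length at most $2|v_a|/\sqrt m$. By Hoeffding's lemma the sum is sub-Gaussian with variance proxy $1/m$, so $\mathbb Ee^{m\langle v,g\rangle^2/4}\le\sqrt2$. Apply the Donsker–Varadhan inequality to the joint law of $(g,\hat v)$ and the product of its marginals. ∎

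### Step 2: The sources

Let $\nu_j=(p_j,-G_j/\sqrt\kappa)$. For $S\subseteq[M]$, define the closed convex function
$$h_S(u)=\begin{cases}\max\big\{0,\ \max_{j\in S}\langle u,\nu_j\rangle-\eta\big\}&\text{if }|u'|\le2\text{ and }u''\ge0\text{ entrywise},\\ +\infty&\text{otherwise.}\end{cases}$$
Put $h=h_{[M]}$ and
$$F(x)=\tfrac12|x|^2+(\kappa-1)\min_u\big\{\tfrac12|x-u|^2+h(u)\big\}.$$
The minimum is the Moreau envelope of $h$. It is convex with $1$-Lipschitz gradient $x-\mathrm{prox}_h(x)$, where $\mathrm{prox}_h(x)$ is the minimizing $u$. Hence $F$ is $1$-strongly convex, $\nabla F$ is $\kappa$-Lipschitz, and
$$\nabla F(u+\nu)=u+\kappa\nu\qquad\text{whenever }\nu\in\partial h(u). \tag{4}$$

Let $u_j=((1+\eta)p_j,\sqrt\kappa\,G_j)$. Then $\langle u_j,\nu_j\rangle=\eta$, and $\langle u_j,\nu_l\rangle\le2\beta\le\eta$ for $l\ne j$. So $h(u_j)=0$. Moreover $h(u)\ge\langle u,\nu_j\rangle-\eta=\langle u-u_j,\nu_j\rangle$ for all $u$, so $\nu_j\in\partial h(u_j)$. By (4),
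$$\nabla F(u_j+\nu_j)=\big((1+\eta+\kappa)p_j,\ 0\big). \tag{5}$$

Let $o=(0,(\sqrt\kappa-1/\sqrt\kappa)\bar G)$, and let $e_i$ be the $i$-th coordinate vector. For a scale $s>0$, define
$$L_i(\theta)=s^2F(\theta/s+o)-s(1+\eta+\kappa)\sqrt n\,\langle e_i,\theta\rangle,\qquad i\in[K].$$
These are admissible sources, and $\theta(w)$ is determined by
$$\nabla F(\theta(w)/s+o)=b_w:=\big((1+\eta+\kappa)\sqrt n\,w,\ 0\big). \tag{6}$$

Let $w^j$ be uniform on the support of $p_j$. By (5) and (6),
$$\theta(w^j)=s(u_j+\nu_j-o)=\bar s\,(p_j\cos\phi',\ g_j\sin\phi'),\qquad \tan\phi'=\frac{2\sqrt{1-1/r}}{2+\eta}\tan\phi. \tag{7}$$
Here we used $\sqrt\kappa-1/\sqrt\kappa=2\tan\phi$. The ratio $\bar s/s$ is a positive constant, so $\bar s$ can be given any positive value.

### Step 3: The target

Consider $(1,0)$ and $u_*=(\cos\phi',\sin\phi')$ in $\mathbb R^2$. Let the symmetric matrix $\bar H$ have eigenvalue $1$ along their bisector and eigenvalue $\min\{\kappa_0,\cot^2(\phi'/2)\}$ orthogonal to it. Their $\bar H$-angle is then
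$$\psi=\min\big\{2\arctan(\sqrt{\kappa_0}\tan(\phi'/2)),\ \pi/2\big\}.$$
As $\eta\to0$ and $r\to\infty$, we have $\phi'\to\phi$. Fix $\eta$ and $r$ so that $\cos^2\psi\le1/\rho+\varepsilon$, and so that $\psi=\pi/2$ if $\tau>1$.

Choose $\vartheta\in\mathbb R^2$ with $\|\vartheta\|_{\bar H}^2=2$ and $\bar H\vartheta=(0,\xi)$ for some $\xi>0$. Then $\xi^2\le2\kappa_0$. The vector $\vartheta$ is $\bar H$-orthogonal to $(1,0)$ and has positive $\bar H$-inner product with $u_*$. Its $\bar H$-angle to $u_*$ is therefore $\pi/2-\psi$. Choose $\bar s$ so that $\bar su_*$ is the $\bar H$-projection of $\vartheta$ onto the line through $u_*$. Then
$$\tfrac12\|\bar su_*-\vartheta\|_{\bar H}^2=\cos^2\psi .$$

Draw $J$ uniformly from $[M]$, write $p=p_J$ and $g=g_J$, and set
$$H=\begin{pmatrix}\bar H_{11}I&\bar H_{12}\,pg^\top\\ \bar H_{12}\,gp^\top&\bar H_{22}I\end{pmatrix},\qquad\theta_0=(\vartheta_1p,\ \vartheta_2g).$$
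The matrix $H$ acts as $\bar H$ on the plane spanned by $(p,0)$ and $(0,g)$. Its other eigenvalues are $\bar H_{11}$ and $\bar H_{22}$. Thus $I\preceq H\preceq\kappa_0I$ and $R(0)=1$. By (7), $\mathrm{OPT}\le\cos^2\psi$, as the theorem requires.

Let $\hat v=\hat\theta''/|\hat\theta''|$, with $\hat v=0$ if $\hat\theta''=0$. Since $H\theta_0=(0,\xi g)$,
$$R(\hat\theta)\ge1-\xi\langle\hat\theta'',g\rangle+\tfrac12|\hat\theta''|^2\ge1-\kappa_0\langle\hat v,g\rangle^2. \tag{8}$$

### Step 4: A query reads few entries of the table

Let $S(x)=\{j:\langle x',p_j\rangle>\alpha|x'|\}$. This set does not depend on the table.

**Lemma 11.** *We have $|S(x)|\le2/\alpha^2$. If $0<t\le\kappa$ and $S\supseteq S(x)$, then $u=\mathrm{prox}_{th_S}(x)$ satisfies $h(u)=h_S(u)$ and $u=\mathrm{prox}_{th}(x)$.*

*Proof.* Suppose $k=|S(x)|>0$. Cauchy–Schwarz gives
$$k\alpha<\Big|\sum_{j\in S(x)}p_j\Big|\le\sqrt{k+k^2\beta},$$
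so $k<2/\alpha^2$.

The first block of the optimality condition for $u$ reads
$$(1+\lambda_0)u'=x'-t\sum_{j\in S}\lambda_jp_j,\qquad\lambda_0,\lambda_j\ge0,\quad\sum_{j\in S}\lambda_j\le1,$$
where $\lambda_0$ comes from the constraint $|u'|\le2$. Hence $|x'|\le2(1+\lambda_0)+\kappa\le(2+\kappa)(1+\lambda_0)$.

Let $l\notin S$. Since $\langle p_j,p_l\rangle\ge0$,
$$(1+\lambda_0)\langle u',p_l\rangle\le\langle x',p_l\rangle\le\alpha|x'|\le\eta(1+\lambda_0).$$
Also $\langle u'',G_l\rangle\ge0$, because both vectors are entrywise nonnegative. So $\langle u,\nu_l\rangle\le\eta$, which gives $h(u)=h_S(u)$. Since $h\ge h_S$ everywhere, $u$ also solves the proximal problem for $th$. ∎

A value and gradient query at $\theta$ is determined by $\mathrm{prox}_h(x)$ and the value of $h$ there, where $x=\theta/s+o$. By (4) and (6), a training query at $w$ is determined by $\mathrm{prox}_{\kappa h}(x)$, where $x=b_w$. In both cases the answer depends on the table only through $(G_j)_{j\in S(x)}$. We say that the query *reads* these entries.

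### Step 5: The target sample conceals $J$

For one sample $(z,y)$ we have $\mathrm{Var}(y)=3$ and $\mathbb E[zy]=H\theta_0=(0,\xi g)$. So
$$U=\big(z'/\sqrt{\bar H_{11}},\ y/\sqrt3\big)\qquad\text{and}\qquad W=z''/\sqrt{\bar H_{22}}$$
are each standard Gaussian vectors. Their cross-covariance is
$$\mathbb E[WU^\top]=g\,\omega^\top,\qquad\omega=\Big(\frac{\bar H_{12}\,p}{\sqrt{\bar H_{11}\bar H_{22}}},\ \frac{\xi}{\sqrt{3\bar H_{22}}}\Big).$$
The number $|\omega|$ depends only on $\bar H$. It is less than one because $(z,y)$ is nondegenerate.

Let $P_{J,g}$ be the law of one sample, and let $P_*$ be the law under which $U$ and $W$ are independent. Note that $P_*$ depends on neither $J$ nor $g$. We have $D(P_{J,g}\|P_*)=-\frac12\log(1-|\omega|^2)$, and $g$ is independent of $J$. Hence the target data set $\mathcal D$ satisfies
$$I(g;\mathcal D)\le I(g;\mathcal D\mid J)\le-\tfrac{N_0}2\log(1-|\omega|^2)\le CN_0. \tag{9}$$

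Let $\mathsf h_k$ be the orthonormal Hermite polynomials. By Mehler's formula,
$$\frac{dP_{J,g}}{dP_*}=\sum_{k\ge0}|\omega|^k\,\mathsf h_k(\langle g,W\rangle)\,\mathsf h_k(\langle\omega,U\rangle/|\omega|).$$
For fixed $J$, the likelihood ratios for $g$ and $\tilde g$ thus have inner product $(1-|\omega|^2\langle g,\tilde g\rangle)^{-1}$ in $L^2(P_*)$.

Let $\tilde g$ be an independent copy of $g$, and put $Z=\langle g,\tilde g\rangle$ and $a=N_0/(1-|\omega|^2)$. The law of $\mathcal D$ given $J$ satisfies
$$1+\chi^2\big(P_{\mathcal D\mid J}\,\big\|\,P_*^{\otimes N_0}\big)=\mathbb E(1-|\omega|^2Z)^{-N_0}\le\mathbb Ee^{a|Z|}\le2e^{a^2/(2m)}-1+\frac a{\sqrt m}.$$
The last step uses $e^{|x|}\le2\cosh x-1+|x|$ and the fact that $Z$ has variance proxy $1/m$.

So the total variation distance $\Delta$ between $P_{\mathcal D\mid J}$ and a law that does not depend on $J$ is arbitrarily small when $N_0\le c\sqrt d$ and $c$ is small. If $\kappa_0=1$, then $H=I$ and $\theta_0=(0,\sqrt2\,g)$. In that case $\mathcal D$ is exactly independent of $J$, and we can take $\Delta=0$ for every $N_0$.

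### Step 6: Conclusion

Consider an algorithm making at most $T$ queries. Run it a second time with the same target data and random coins, but with $G_J$ replaced in the table by an independent copy. The two runs agree unless the second one reads entry $J$.

The modified table is independent of $(J,g,\mathcal D)$. If $\mathcal D$ were independent of $J$, so would be all queries of the second run. By Steps 4 and 5, that run reads entry $J$ with probability at most $\Delta+2T/(\alpha^2M)$.

The output of the second run depends on $g$ only through $\mathcal D$. Lemma 10 and (9) therefore give, for the original run,
$$\mathbb E\langle\hat v,g\rangle^2\le\Delta+\frac{2T}{\alpha^2M}+\frac{CN_0+2}m.$$
Under the hypotheses of the theorem, each term is at most $\varepsilon/(3\kappa_0)$ when $c$ is small enough. By (8), the risk averaged over the table and $J$ is at least $1-\varepsilon$. Some instance has at least this risk. ∎

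## Appendix C. Proof of Theorem 5

Real inputs are given to polynomially many bits. Gaussian samples can be simulated at that precision with negligible error.

**Lemma 12.** *Let $H=I$, and let $\theta_0$ equal $\sqrt2\,g$ on a fixed set of coordinates and zero elsewhere. Suppose $g$ is formed as in Step 1 from a pseudorandom string in $[r]^m$, and $d$ is polynomial in the security parameter. Consider a polynomial-time algorithm whose other inputs are efficiently computable and do not depend on the seed. Its average risk is at least $1-(3N_0+2)/m-o(1)$.*

*Proof.* Given a string, form $g$, simulate the target samples, run the algorithm, and accept with probability $\langle\hat v,g\rangle^2$. For a uniform string, $I(g;\mathcal D)\le\frac{N_0}2\log3$, so Lemma 10 bounds the acceptance probability by $(3N_0+2)/m$. For a pseudorandom string the probability differs by $o(1)$. Now apply (8). ∎

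Steps 2–4 of Appendix B hold for every table. They also hold for every code of normalized indicator vectors with a common support size $n$ and pairwise inner products at most $\beta$. We now choose both explicitly.

Let $\lambda$ be the security parameter, and let $Q$ be the least power of two with $Q\ge64\lambda/\alpha^6$. Index the $K=Q^2$ sources by $\mathbb F_Q^2$. View each $j\in\{0,1\}^\lambda$ as a polynomial of degree less than $\lambda$, and let $p_j$ be the normalized indicator of its graph. Then $n=Q$ and $\langle p_j,p_l\rangle\le\lambda/Q\le\beta$.

Let $G_j$ encode the output in $[r]^m$ of a pseudorandom generator with seed $j$. Generators of any polynomial stretch exist if one-way functions do [25].

To answer a query with $x'\ne0$, normalize so that $|x'|=1$. Call a coordinate *large* if its value is at least $\alpha/(2\sqrt Q)$. There are at most $4Q/\alpha^2$ large coordinates. If $j\in S(x)$, they contribute more than $\alpha/2$ to $\langle x',p_j\rangle$. By Cauchy–Schwarz, the graph of $j$ then contains more than $\alpha^2Q/4$ of them.

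Given $N$ distinct points of $\mathbb F_Q^2$, the Guruswami–Sudan algorithm [26] lists in polynomial time every polynomial of degree at most $\lambda$ that passes through more than $\sqrt{\lambda N}$ of them. Our choice of $Q$ gives $\alpha^2Q/4\ge\sqrt{4\lambda Q/\alpha^2}$. So we can compute a set $S\supseteq S(x)$ of polynomial size, and evaluate $G_j$ for $j\in S$. If $x'=0$, take $S=\emptyset$.

By Lemma 11, the query reduces to an explicit strongly convex program of polynomial size. The ellipsoid method solves it to any number of bits in polynomial time. This proves property 1.

Step 3 gives property 2. The sources do not depend on $J$, and $\theta_0=(0,\sqrt2\,g_J)$, so Lemma 12 gives property 3. ∎

## Appendix D. Proof of Theorem 6

**Part (a).** The rescaled Chebyshev polynomial of degree $k$ yields a polynomial $P(x)=\sum_{l<k}c_lx^l$ with
$$|1-xP(x)|\le\delta_0:=2e^{-2k/\sqrt\kappa}\qquad\text{on }[1,\kappa].$$
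Our choice of $k$ gives $2\kappa_0\delta_0^2\le\varepsilon/(1+\varepsilon)$.

Let $w$ be optimal. Put $A_w=\sum_iw_iA_i$, $u=\theta-\theta(w)$, $g=\nabla L_w(\theta)=A_wu$ and $f=\nabla R(\theta)$. The vector $A_w^lg$ is a convex combination of the vectors $A_{i_1}\cdots A_{i_l}g$. Each of these lies in a subspace used by the algorithm and has norm at most $\kappa^{l+1}|u|$. With $\Gamma=\sum_l|c_l|\kappa^{l+1}$, we obtain
$$\langle f,u\rangle\le\delta_0|f||u|+\langle f,P(A_w)g\rangle\le(\delta_0|f|+\Gamma\Lambda)\,|u|.$$
Strong convexity and $|f|^2\le2\kappa_0R(\theta)$ now give
$$R(\theta)-\mathrm{OPT}\le\langle f,u\rangle-\tfrac12|u|^2\le\delta_0^2|f|^2+\Gamma^2\Lambda^2\le\frac{\varepsilon}{1+\varepsilon}R(\theta)+\Gamma^2\Lambda^2.$$
So (3) holds with $A=(1+\varepsilon)\mathrm{OPT}$ and $\mu=\min\{1,1/(2\Gamma^2)\}$. There are at most $K^k$ subspaces, each of dimension at most $K$, so $D\le(k+1)K$. Apply Lemma 9.

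**Part (b).** Take a pseudorandom function with one output bit and efficiently constructible circuits of depth $O(\log\lambda)$. Consider its values at $m$ fixed inputs, as functions of the key.

By Barrington's theorem [27], each value is computed by a product of $\mathrm{poly}(\lambda)$ permutations of five points, each selected by one key bit. The product is the identity if the value is $0$ and a prescribed $5$-cycle if it is $1$. The $5$-cycles generate the alternating group, so concatenating a constant number of such programs lets us prescribe $(1\,2)(3\,4)$ instead.

Pad the $m$ programs with identities so that they read the key bits in the same order. They then have a common length $k\ge\lambda$, which is polynomial in $\lambda$ and does not depend on $m$.

Running the programs in parallel gives permutation matrices $U_{l,0},U_{l,1}$ on $\mathbb R^{5m}$, for $l\in[k]$, that do not depend on the key. Let $v_0$ have $m$ blocks equal to $(1,-1,0,0,0)/\sqrt m$. Each key determines bits $\iota_1,\dots,\iota_k$ with
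$$U_{k,\iota_k}\cdots U_{1,\iota_1}v_0=\sqrt2\,g,$$
where $g$ is formed from the pseudorandom bits with $r=2$, padded by zeros.

Let $a=k^{-q}$ for an integer $q\ge1$, and put $\kappa=1+32k^2/a^2$. Write $\theta=(x_1,\dots,x_k)\in(\mathbb R^{5m})^k$, and set
$$y_0=av_0,\qquad y_l=x_l\ \ (1\le l<k),\qquad y_k=ax_k.$$
Define $K=2k$ ridge-regression losses
$$L_{l,\iota}(\theta)=\tfrac12|\theta|^2+\tfrac{\kappa-1}4\,|y_l-U_{l,\iota}\,y_{l-1}|^2,\qquad l\in[k],\ \iota\in\{0,1\}.$$
Their Hessians lie between $I$ and $\kappa I$. Let $H=I$ and $\theta_0=(0,\dots,0,\sqrt2\,g)$.

Let $w$ be uniform on the sources $(l,\iota_l)$. Apply the orthogonal change of variables that multiplies block $l$ by $(U_{l,\iota_l}\cdots U_{1,\iota_1})^{-1}$. In the new variables,
$$L_w=\tfrac12|\theta|^2+\frac{8k}{a^2}\sum_{l=1}^k|y_l-y_{l-1}|^2.$$
Its minimizer has the form $(t_1v_0,\dots,t_kv_0)$, with efficiently computable scalars $t_l$ that do not depend on the key.

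At the point where every $y_l$ equals $av_0$, we have $L_w\le1+ka^2\le2$. At the minimizer, Cauchy–Schwarz therefore gives $\sum_l|y_l-y_{l-1}|\le a/2$. It follows that $|x_l|\le2a$ for $l<k$, and that $|x_k-v_0|\le1/2$, so $t_k\ge1/2$.

Now replace $y_0$ by $av_0/t_k$ in the source losses. The minimizer is linear in $y_0$. In the original variables, its last block becomes exactly $\sqrt2\,g$ and its other blocks have norm at most $4a$. Hence
$$\mathrm{OPT}\le8ka^2=8k^{1-2q}\le\kappa^{-1+\delta}$$
for a large fixed $q$ and all large $k$.

Finally, let $m$ be a large fixed power of $k$. Then $d=5mk$ satisfies $d\ge(K\kappa)^b$ and $d^{1-\delta}=o(m)$. The sources do not depend on the key, so Lemma 12 gives average risk at least $1-o(1)$. ∎
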